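\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\supp}{supp}

\title{Nearly Linear Hardness of Approximation for the Difference
Between Explicitly Given Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We strengthen the inapproximability theorem of Iyer and Bilmes for
minimizing the difference $f-g$ of two given submodular functions on $n$
elements. Later algorithms avoid that theorem by competing with the
minimum of $f-g/\rho$. We show that this weaker task is NP-hard for
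$\rho=n^{1-\delta}$ and every $\delta>0$, whatever further
multiplicative loss is allowed. The exponent is optimal for the bounded
integer-valued functions that we use. For two matroid rank functions we
prove NP-hardness with $\rho=n^{1/4-\delta}$, which shows that the
additive bound of Iyer and Bilmes is asymptotically optimal. To our
knowledge, polynomial lower bounds on $\rho$ were known in the value
oracle model but not under $\mathrm P\ne\mathrm{NP}$. Our reductions are
deterministic and do not use the PCP theorem.
\end{abstract}

\section{Introduction}

Many selection problems weigh a cost against a benefit when both have
diminishing returns. Let $V$ have $n$ elements. A function
$f:2^V\to\mathbb R$ is submodular if
$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$, and normalized if
$f(\emptyset)=0$. We call $f$ \emph{given} if the input contains a
Boolean circuit that evaluates it.

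We study the following task. For given non-negative submodular functions
$f$ and $g$, with $v=f-g$, find a set $X$ such that
\begin{equation}\label{eq:weak}
v(X)\le\alpha\cdot\min_{Y\subseteq V}\bigl[f(Y)-g(Y)/\rho\bigr].
\end{equation}
Here $\rho\ge1$ discounts the benefit of the competing set. For
normalized functions the minimum is at most zero, so a smaller
$\alpha>0$ makes the task easier. Several problems lead to this form.
\begin{itemize}
\item \textbf{Difference minimization:} The case $\rho=1$ is ordinary
multiplicative approximation of $\min_Xv(X)$. This minimum models
feature selection and sensor placement with submodular costs
\cite{NB,IB}.
\item \textbf{Ratio optimization:} The case $\alpha=1$ is the weak
approximation of Perrault et al.\ \cite{PHWV}, who relate it to
optimizing the ratio $g/f$ within a factor $\rho$.
\item \textbf{Size constraints:} With $g(X)=\min(|X|,r)$ we obtain a
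penalized form of minimizing $f$ over sets of size at least $r$
\cite{SF}.
\end{itemize}

Iyer and Bilmes \cite[Theorem~5.1]{IB} rule out every polynomial time
computable factor $\alpha$ for $\rho=1$ and positive $v$, unless
$\mathrm P=\mathrm{NP}$. Their theorem remains the standard reason for
seeking only local minima \cite{EOH}. Hardness of this kind does not
survive a discount, however. If $f>g\ge0$, a minimizer of $f$ satisfies
\eqref{eq:weak} with $\alpha=\rho/(\rho-1)$. For arbitrary monotone $f$
and $g$, one can achieve $\alpha=1$ and $\rho=O(\sqrt n\log n)$
\cite{GHIM,BIWB,PHWV}.

In the value oracle model, the constructions of \cite{GHIM,SF} nearly
match this last factor. They hide a random set on which $f$ is small,
and their natural descriptions reveal that set, so they give no hardness
for given functions. The worst-case hardness factors that we know for
related explicit problems, such as the one in \cite{Man}, are $n^{o(1)}$.
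The closest technique is due to Dobzinski and Vondr\'ak \cite{DV}. They
let the hidden set encode the unique solution of a formula, and they
evaluate the function by list decoding. This yields constant-factor
hardness for submodular maximization unless $\mathrm{NP}=\mathrm{RP}$.
We borrow their idea of encoding and decoding.

Our main result, Theorem~\ref{thm:main}, is that it is NP-hard to decide
whether $f$ and $g$ are \emph{identical} or whether
$g(Y)>n^{1-\delta}f(Y)$ for some $Y$. Two difficulties arise. First, a
hidden set must have nearly linear size and yet be recoverable from any
small, noisy fragment of it. Section~\ref{sec:sets} constructs such
sets. Second, a deterministic reduction must allow exponentially many
solutions, whose sets overlap heavily. Section~\ref{sec:lattice}
describes their interactions by a lattice of constant height, and
Section~\ref{sec:plant} uses it to plant all the sets in one efficiently
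computable submodular function. Section~\ref{sec:results} proves the main
theorem, a version for monotone functions, and a matching upper bound on
the exponent for bounded integer-valued $g$.

\section{Product Sets}\label{sec:sets}

Fix constants $d\ge2$ and $\theta\in(0,1)$. For an integer $k\ge2$ put
\begin{equation}\label{eq:beta}
\Delta_d=dk,\qquad D_e=\lceil e\Delta_e/\theta\rceil,\qquad
\Delta_{e-1}=D_e\Delta_e\quad(e=d,\dots,1),
\end{equation}
and let $\beta=\Delta_0$. Then $\beta=k^{O(1)}$ and
$\beta\ge D_1\cdots D_d\ge(dk)^d$. Let $q>\beta$ be a prime and let
$U=\Fq^d$.

Call $P\in\Fq[z]$ \emph{admissible} if it is monic and irreducible with
$2\le\deg P\le k$. Let $c_P$ be the most frequent value of
$P(u_1)\cdots P(u_d)$ on $U$, with ties broken in a fixed order. Since
$P$ has no root in $\Fq$, we have $c_P\ne0$. Define
\[
C_P=\{u\in U:\ P(u_1)\cdots P(u_d)=c_P\},
\qquad\text{so that } |C_P|\ge q^{d-1}.
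\]

\subsection{Intersections}

Both properties that we need come from one observation.

\begin{lemma}\label{lem:val}
Let $z_1,\dots,z_d$ lie in an extension field of $\Fq$ with a valuation
$\nu$. Suppose that $\prod_jP(z_j)=c_P$ and $\nu(z_l)<0$. Then for some
$j\ne l$ we have $\nu(z_j)\ge0$, and the residue of $z_j$ is a root of
$P$.
\end{lemma}
\begin{proof}
If $\nu(z)<0$ then $\nu(P(z))<0$. The numbers $\nu(P(z_j))$ sum to zero
and one of them is negative, so another is positive. That index has the
stated properties.
\end{proof}

For linear polynomials, the next bound is essentially the one behind the
norm graphs of Koll\'ar, R\'onyai and Szab\'o \cite{KRS}. Using higher
degrees gives exponentially many sets.

\begin{lemma}\label{lem:inter}
If $P_1,\dots,P_d$ are distinct and admissible, then
$|C_{P_1}\cap\dots\cap C_{P_d}|\le\beta$.
\end{lemma}
\begin{proof}
Suppose the $d$ defining equations have infinitely many common solutions
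over $\overline{\mathbb F}_q$. Then they hold on an irreducible affine
curve. Some coordinate $u_l$ is non-constant on the curve, and so has a
pole at some place of its function field. By Lemma~\ref{lem:val}, each
$P_i$ has a root among the residues of the other $d-1$ coordinates. Two
of the $P_i$ therefore share a root, which is impossible. Hence there
are finitely many solutions. By B\'ezout's inequality \cite{Hei}, their
number is at most the product of the degrees, which is at most $(dk)^d$.
\end{proof}

\subsection{The decoding procedure}

Algorithm~\ref{alg:decode} uses interpolation, as in Sudan's decoder
\cite{Sud}, but does so once for each dimension. It maintains linear
coordinates $y_1,\dots,y_d$ on $U$. Let $\cW_e$ be the space of
polynomials in $y_1,\dots,y_e$ of total degree at most $D_e$.

Say that $Q_e\in\cW_e$ is \emph{in normal form} if it has total degree
$m\ge1$ and its coefficient of $y_e^m$ is $1$. Every non-constant
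$Q_e\in\cW_e$ can be put in normal form by scaling it and changing
$y_1,\dots,y_e$ linearly. Indeed, since $q>D_e$, its top homogeneous
part is non-zero at some vector of $\Fq^e$, and we make that vector the
last basis vector.

For $Q_e$ in normal form and a polynomial $H$, let
\[
N_e(H)=\prod_{\zeta}H|_{y_e=\zeta},
\]
where $\zeta$ runs, with multiplicity, over the roots of $Q_e$ as a
polynomial in $y_e$. This is the resultant of $Q_e$ and $H$ in $y_e$. It
is a polynomial in the remaining variables, of total degree at most
$D_e\deg H$, and it vanishes at every common zero of $Q_e$ and $H$.

\begin{algorithm}[h]
\caption{Decoding a set $T\subseteq U$}\label{alg:decode}
\begin{algorithmic}[1]
\STATE $T_d\gets T$ and $(y_1,\dots,y_d)\gets(u_1,\dots,u_d)$.
\FOR{$e=d,\dots,1$}
\STATE While possible, remove from $T_e$ a \emph{block}: a set of points
whose evaluation functionals form a basis of the dual of $\cW_e$. Call
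the remaining set $T_{e-1}$.
\STATE Find a non-constant $Q_e\in\cW_e$ that vanishes on $T_{e-1}$, and
put it in normal form.
\ENDFOR
\STATE For $j=1,\dots,d$, compute
$\chi_j(y_1,z)=N_2(\cdots N_d(z-u_j)\cdots)$. Let $R_j(z)$ be its
leading coefficient as a polynomial in $y_1$.
\STATE Return $R=R_1\cdots R_d$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:decode}
Algorithm~\ref{alg:decode} runs in deterministic time $q^{O(1)}$. Its
output $R$ is non-zero and is divisible by every admissible $P$ with
$|T\cap C_P|>\theta|T|+\beta$.
\end{theorem}
\begin{proof}
The evaluations at $T_{e-1}$ do not span the dual of $\cW_e$, so a
non-zero member of $\cW_e$ vanishes on $T_{e-1}$. It is non-constant
unless $T_{e-1}$ is empty, in which case we take $Q_e=y_e$. A linear
change of $y_1,\dots,y_e$ preserves $\cW_{e'}$ for $e'\ge e$ and the
normal form of $Q_{e'}$ for $e'>e$. We may therefore work in the final
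coordinates. All polynomials have a constant number of variables and
degree at most $\beta$, which gives the running time. Each $\chi_j$ is
monic in $z$, so $R\ne0$.

Let $P$ be as in the statement. Put $H_d=\prod_jP(u_j)-c_P$ and
$H_{e-1}=N_e(H_e)$ for $e\ge2$. By induction, $H_e$ is a polynomial in
$y_1,\dots,y_e$ of degree at most $\Delta_e$ that vanishes on
$T_e\cap C_P$.

We claim that $H_1=0$. Otherwise every $H_e$ is non-zero. The multiples
of $H_e$ in $\cW_e$ then form a subspace of dimension at least
\[
\binom{D_e-\Delta_e+e}{e}
=\dim\cW_e\cdot\prod_{i=1}^e\Bigl(1-\frac{\Delta_e}{D_e+i}\Bigr)
\ge(1-\theta)\dim\cW_e .
\]
Evaluation on a block removed at stage $e$ is injective on this
subspace, and the subspace vanishes at the block's points in $C_P$. So
at most a $\theta$ fraction of each block lies in $C_P$. The blocks
partition $T\setminus T_0$. The points of $T_0$ solve the monic
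triangular system $Q_1=\dots=Q_d=0$, so $|T_0|\le D_1\cdots D_d\le\beta$.
Thus $|T\cap C_P|\le\theta|T|+\beta$, a contradiction.

Now let $t$ be transcendental over $\Fq$. The value $H_1(t)$ is the
product of the values of $H_d$ at the solutions of
\[
y_1=t,\qquad Q_2=\dots=Q_d=0
\]
over the algebraic closure of $\Fq(t)$, with multiplicities. Since
$H_1=0$, some solution has $H_d=0$. Write it as $(z_1,\dots,z_d)$ in the
original coordinates. Extend the valuation of $\Fq(t)$ with $\nu(t)=-1$
to the algebraic closure. As $t$ is an $\Fq$-linear combination of the
$z_l$, some $z_l$ has negative valuation. By Lemma~\ref{lem:val}, some
$z_j$ has $\nu(z_j)\ge0$ and a residue $\xi$ with $P(\xi)=0$.

The same product formula gives $\chi_j(t,z_j)=0$. Divide this equation
by the highest power of $t$ occurring in $\chi_j$ and take residues. We
get $R_j(\xi)=0$. Since $P$ is irreducible, it divides $R_j$.
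\end{proof}

\section{A Lattice of Constant Height}\label{sec:lattice}

A non-negative submodular function that is small on two sets is also
small on their union and their intersection. This section gives a way to
keep track of the combinations that result.

Fix an integer $s\ge1$ and a countably infinite index set $\Omega$. Put
\[
L=\binom{2s}{s},\qquad w=2s^{s+1}.
\]
Let $\cS$ consist of the subsets of $\Omega$ of size at most $s$,
including the empty set. For $\cA\subseteq\cS$, let $\cA^*$ consist of
the members of $\cS$ that meet every member of $\cA$. The family $\cA^*$
is upward closed within $\cS$.

A \emph{closed pair} is a pair $F=(\cA,\cB)$ with $\cB=\cA^*$ and
$\cA=\cB^*$. Every family $\cA_0\subseteq\cS$ generates a closed pair
$(\cA_0^{**},\cA_0^*)$. Ordered by inclusion of the first components,
the closed pairs form a lattice. The meet of $(\cA,\cB)$ and
$(\cA',\cB')$ has first component $\cA\cap\cA'$, and their join has
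second component $\cB\cap\cB'$. The least element is
$\bot=(\emptyset,\cS)$ and the greatest is $\top=(\cS,\emptyset)$. Let
$\supp(F)$ be the union of the minimal members of both components of
$F$.

We use the skew Bollob\'as theorem of Frankl and Kalai \cite{Fra,Kal}.
It says that if $I_1,\dots,I_h,J_1,\dots,J_h$ are sets of size at most
$s$, with $I_i\cap J_i=\emptyset$ for all $i$ and
$I_i\cap J_j\ne\emptyset$ for $i<j$, then $h\le L$.

\begin{lemma}\label{lem:lattice}
Closed pairs have the following properties.
\begin{enumerate}
\item[(a)] Every chain $F_0<\dots<F_h$ has $h\le L$.
\item[(b)] Each component of $F$ has at most $s^s$ minimal members. In
particular $|\supp(F)|\le w$.
\item[(c)] If all members of $\cA_0$ lie in $K\subseteq\Omega$, then
$(\cA_0^{**},\cA_0^*)$ has support contained in $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $F_i=(\cA_i,\cB_i)$. Choose $I_i\in\cA_i\setminus\cA_{i-1}$,
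and then $J_i\in\cB_{i-1}$ disjoint from $I_i$. For $i<j$ we have
$I_i\in\cA_{j-1}$, so $I_i$ meets $J_j$. The skew Bollob\'as theorem
applies.

(b) Grow a tree of sets from $I=\emptyset$. If $|I|<s$ and $I$ misses a
member of $\cB$, choose one such member and branch by adding each of its
elements. Every minimal member of $\cB^*$ appears as a leaf, and there
are at most $s^s$ leaves. The other component is symmetric.

(c) If $J\in\cA_0^*$ then $J\cap K\in\cA_0^*$. So the minimal members of
$\cA_0^*$ lie in $K$. Apply the same argument to these minimal members
to handle $\cA_0^{**}$.
\end{proof}

Let $\ell(F)\le L$ be the greatest length of a chain from $\bot$ to $F$.
For a positive integer $\Lambda$, define the \emph{price}
\[
\pi(F)=\Lambda\bigl(3^L-3^{L-\ell(F)}\bigr)\quad(F\ne\top),
\qquad\pi(\top)=0.
\]
Prices are integers in $[0,3^L\Lambda]$, and $\pi(\bot)=0$.

\begin{lemma}\label{lem:price}
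If $E<F<G$ and $E<F'<G$, where $F=F'$ is allowed, then
$\pi(F)+\pi(F')\ge\pi(E)+\pi(G)+\Lambda$.
\end{lemma}
\begin{proof}
None of $E,F,F'$ is $\top$, and $\ell(F),\ell(F')\ge\ell(E)+1$. Let
$a=3^{L-\ell(E)-1}\ge1$. Then $\pi(F)+\pi(F')\ge\Lambda(2\cdot3^L-2a)$,
whereas $\pi(E)+\pi(G)\le\Lambda(2\cdot3^L-3a)$.
\end{proof}

\section{Planting Many Sets in a Submodular Function}\label{sec:plant}

In this section $U$ is any finite set and $\beta$ is a positive integer.
Let $(C_P)_{P\in\cP}$ be a finite, possibly empty, family of subsets of
$U$ such that
\begin{equation}\label{eq:inter}
\text{any $s+1$ sets with distinct indices share at most $\beta$ points.}
\end{equation}
Extend $\cP$ to a countably infinite set $\Omega$ by adding indices with
$C_P=\emptyset$. This preserves \eqref{eq:inter}, and it makes the prices
independent of $|\cP|$. Set
\[
\Lambda=(2s^{2s}+w2^{w+2})\beta,\qquad b=3^L\Lambda.
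\]

The ground set $V$ consists of two disjoint copies $U_1,U_2$ of $U$. To
$X\subseteq V$ we associate the set $A\subseteq U$ of points whose first
copy is in $X$, and the set $B\subseteq U$ of points whose second copy
is \emph{not} in $X$. Let
\[
g(X)=\min(|A|,|B|)=\min(|X|,|U|)-|X\cap U_2|.
\]
This function is normalized, non-negative and submodular.

For $\cA\subseteq\cS$ write
$C(\cA)=\bigcup_{I\in\cA}\bigcap_{P\in I}C_P$, where the empty
intersection is $U$. Only the minimal members of $\cA$ matter in this
union. For a closed pair $F=(\cA,\cB)$, count the points it misses by
\[
m_F(X)=|A\setminus C(\cA)|+|B\setminus C(\cB)|,
\]
and define
\begin{equation}\label{eq:f}
f(X)=\min_F\,[\pi(F)+m_F(X)].
\end{equation}
The terms are non-negative integers, so the minimum is attained. With
one planted set, this is a function of the type used in \cite{GHIM,SF},
minus a modular term.

\subsection{Submodularity}

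\begin{theorem}\label{thm:sub}
The function $f$ is submodular and $0\le f\le g$. If $\cP=\emptyset$,
then $f=g$. For each $P\in\cP$ there is a set $Y$ with $f(Y)\le b$ and
$g(Y)=|C_P|$.
\end{theorem}
\begin{proof}
The terms for $\bot$ and $\top$ in \eqref{eq:f} are $|A|$ and $|B|$, so
$f\le g$. In any other closed pair, neither component contains the empty
set. If $\cP=\emptyset$, the term of such a pair is at least $|A|+|B|$,
and so $f=g$. For $P\in\cP$, let $\cS_P$ consist of the members of $\cS$
containing $P$. Then $(\cS_P,\cS_P)$ is closed and $C(\cS_P)=C_P$. The
set $Y$ with $A=B=C_P$ therefore has the stated values.

For submodularity, let $F=(\cA,\cB)$ and $F'=(\cA',\cB')$ attain the
minimum at $X$ and $X'$, whose associated sets are $(A,B)$ and
$(A',B')$. Then $X\cup X'$ corresponds to $(A\cup A',B\cap B')$, and
$X\cap X'$ corresponds to $(A\cap A',B\cup B')$. Put $E=F\wedge F'$ and
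$G=F\vee F'$. For arbitrary sets, a pointwise check gives
\begin{equation}\label{eq:point}
|S\setminus C|+|S'\setminus C'|\ge
|(S\cup S')\setminus(C\cup C')|+|(S\cap S')\setminus(C\cap C')|.
\end{equation}

The first component of $G$ contains $\cA\cup\cA'$, so it covers
$C(\cA)\cup C(\cA')$. The first component of $E$ is $\cA\cap\cA'$, and
we claim that it covers all but $s^{2s}\beta$ points of
$C(\cA)\cap C(\cA')$. Each such point lies in
$\bigcap_{P\in I\cup I'}C_P$ for some minimal $I\in\cA$ and $I'\in\cA'$.
If $|I\cup I'|\le s$, then $I\cup I'\in\cA\cap\cA'$ and the point is
covered. Otherwise this intersection has at most $\beta$ points, by
\eqref{eq:inter}. There are at most $s^{2s}$ pairs $(I,I')$, which
proves the claim.

The same statements hold for the second components, with $E$ and $G$
exchanged. Applying \eqref{eq:point} to both components gives
\begin{equation}\label{eq:uncross}
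m_G(X\cup X')+m_E(X\cap X')\le m_F(X)+m_{F'}(X')+2s^{2s}\beta.
\end{equation}
If $F$ and $F'$ are comparable, their components are nested. Then
\eqref{eq:uncross} holds without its last term, and
$\pi(E)+\pi(G)=\pi(F)+\pi(F')$. If they are incomparable,
Lemma~\ref{lem:price} shows that the total price falls by at least
$\Lambda\ge2s^{2s}\beta$. In both cases
$f(X\cup X')+f(X\cap X')\le f(X)+f(X')$.
\end{proof}

\subsection{The evaluation procedure}

The minimum in \eqref{eq:f} involves every planted set. We show that the
few sets used by a minimizer can be found one at a time.

For a finite $K\subseteq\Omega$ and $Z\subseteq K$, the \emph{$K$-cell of
$A$ with pattern $Z$} consists of the points $a\in A$ with
$\{P\in K:a\in C_P\}=Z$. The cells of $B$ are defined in the same way.
Call $P$ \emph{heavy} for $T\subseteq U$ if
\[
|T\cap C_P|>\frac{|T|}{2w}+\beta.
\]
Every heavy index belongs to $\cP$.

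\begin{lemma}\label{lem:heavy}
Let $F$ attain the minimum in \eqref{eq:f}, and let
$K\subsetneq\supp(F)$. Then some $P\in\supp(F)\setminus K$ is heavy for
a $K$-cell of $A$ or of $B$.
\end{lemma}
\begin{proof}
Suppose not. Write $F=(\cA,\cB)$, and let $\cA_K$ and $\cB_K$ consist of
the members of $\cA$ and $\cB$ that lie in $K$. Put
\[
E=(\cA_K^{**},\cA_K^*),\qquad G=(\cB_K^*,\cB_K^{**}).
\]
Then $E\le F\le G$. By Lemma~\ref{lem:lattice}(c), $E$ and $G$ have
support in $K$, so $E<F<G$.

Let $T$ be the $K$-cell of $A$ with pattern $Z$. Let $\mu_E,\mu_F,\mu_G$
count the points of $T$ missed by the first components of $E,F,G$. We
show that
\begin{equation}\label{eq:cell}
\mu_E+\mu_G\le2\mu_F+2w\beta.
\end{equation}
Since $\cA\subseteq\cB_K^*\subseteq\cS$, there are four cases.
\begin{enumerate}
\item If $Z\in\cA$, then $Z\in\cA_K$. Both $E$ and $G$ cover $T$, so the
left side is zero.
\item If $Z\in\cB_K^*\setminus\cA$, then $\mu_G=0$. No member of $\cA$ is
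contained in $Z$. So a point of $T\cap C(\cA)$ must lie in $C_P$ for
some $P\in\supp(F)\setminus K$. There are at most $w$ such indices and
none is heavy for $T$. Hence $\mu_F\ge|T|/2-w\beta$, while
$\mu_E\le|T|$.
\item If $Z\in\cS\setminus\cB_K^*$, some $J\in\cB_K$ is disjoint from
$Z$. The points of $T$ lie in no $C_P$ with $P\in J$, whereas every
member of $\cA$ meets $J$. Hence $\mu_F=|T|$.
\item If $|Z|>s$, then $|T|\le\beta$ by \eqref{eq:inter}.
\end{enumerate}
This proves \eqref{eq:cell}. By symmetry it also holds for the cells of
$B$ and the second components. There are at most $2^{w+1}$ cells in all,
so
\[
m_E(X)+m_G(X)\le2m_F(X)+w2^{w+2}\beta<2m_F(X)+\Lambda.
\]
Lemma~\ref{lem:price} gives $\pi(E)+\pi(G)\le2\pi(F)-\Lambda$. Thus $E$
or $G$ has a smaller term in \eqref{eq:f} than $F$, a contradiction.
\end{proof}

A \emph{listing routine} takes $T\subseteq U$ and returns a subset of
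$\cP$ containing every index heavy for $T$, together with the
corresponding sets $C_P$.

\begin{algorithm}[h]
\caption{Evaluating $f(X)$}\label{alg:eval}
\begin{algorithmic}[1]
\STATE $\mathcal K_0\gets\{\emptyset\}$.
\FOR{$i=0,\dots,w-1$}
\STATE Let $\mathcal K_{i+1}$ consist of all $K\cup\{P\}$, where
$K\in\mathcal K_i$ and the listing routine returns $P$ on a $K$-cell of
$A$ or $B$.
\ENDFOR
\STATE Return the least $\pi(F)+m_F(X)$ over the pairs
$F=(\cA_0^{**},\cA_0^*)$, where $\cA_0\subseteq\cS\cap2^K$ and
$K\in\bigcup_i\mathcal K_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:eval}
Fix $s$. Given a listing routine that runs in time $|U|^{O(1)}$,
Algorithm~\ref{alg:eval} computes $f(X)$ in time $|U|^{O(1)}$.
\end{theorem}
\begin{proof}
Let $F=(\cA,\cB)$ be a minimizer. Repeated use of Lemma~\ref{lem:heavy}
shows that $\supp(F)$ belongs to some $\mathcal K_i$. The minimal
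members of $\cA$ generate $F$, so the last line examines $F$. Every pair
examined is closed, and hence the output is $f(X)$.

The search has constant depth and polynomial branching. Each $K$ gives a
constant number of pairs. By Lemma~\ref{lem:lattice}(c), the minimal
members of their components are found by inspecting the subsets of $K$,
and these determine $m_F(X)$. Finally, $\pi(F)$ is invariant under
permutations of $\Omega$. Up to such permutations there are finitely
many closed pairs, by Lemma~\ref{lem:lattice}(b). So $\pi(F)/\Lambda$
can be read from a finite table that depends only on $s$.
\end{proof}

\section{Theoretical Results}\label{sec:results}

\subsection{Hardness}

\begin{theorem}\label{thm:main}
For every $\delta>0$, a deterministic polynomial time algorithm maps a
Boolean formula $\varphi$ to circuits for normalized integer-valued
submodular functions $f,g$ on $n$ elements, with $0\le f\le g\le n$,
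such that the following hold.
\begin{enumerate}
\item If $\varphi$ is unsatisfiable, then $f=g$.
\item If $\varphi$ is satisfiable, then $g(Y)>n^{1-\delta}f(Y)$ for some
$Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix an integer $d\ge\max(2,2/\delta)$, and let $s=d-1$ and
$\theta=1/(2w)$. By adding unused variables, assume that $\varphi$ has
$k-1\ge1$ variables and length at most $k$. Define $\beta$ by
\eqref{eq:beta} and $b$ as in Section~\ref{sec:plant}. Neither depends
on $q$, and $\beta\le b=O(\beta)=k^{O(1)}$. Let $q$ be the least prime
above $2b$ and let $U=\Fq^d$. Then $n=2q^d=k^{O(1)}$.

Construct a field $\mathbb K=\Fq(\gamma)$ of degree $k$ over $\Fq$. This
takes deterministic time polynomial in $q$ and $k$ \cite{Sho}. To an
assignment $x\in\{0,1\}^{k-1}$ associate
\[
\xi_x=\gamma^{k-1}+\sum_{i=1}^{k-1}x_i\gamma^{i-1}.
\]
Since $\xi_x\notin\Fq$, its minimal polynomial is admissible. Let $\cP$
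be the set of minimal polynomials of those $\xi_x$ for which $x$
satisfies $\varphi$. By Lemma~\ref{lem:inter}, the product sets
$(C_P)_{P\in\cP}$ obey \eqref{eq:inter}. Let $f$ and $g$ be the
functions of Section~\ref{sec:plant} for this family.

Theorem~\ref{thm:sub} gives submodularity, the bounds $0\le f\le g$, and
the first assertion. If $\varphi$ is satisfiable, it gives a set $Y$
with
\[
n^{1-\delta}f(Y)\le2q^{d-2}b<q^{d-1}\le g(Y).
\]

It remains to give a listing routine. On input $T$, run
Algorithm~\ref{alg:decode} and find all roots of its output $R$ in
$\mathbb K$. This takes deterministic time polynomial in $q$, $k$ and
$\deg R$ \cite{Ber}. Keep the roots of the form $\xi_x$ with $x$
satisfying $\varphi$. Return their minimal polynomials $P$, computing
each $C_P$ by enumerating $U$. By Theorem~\ref{thm:decode}, every heavy
index is returned. Theorem~\ref{thm:eval} now gives a polynomial time
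algorithm that computes $f(X)$ from $(\varphi,X)$. Converting it to a
circuit with $\varphi$ fixed completes the reduction.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\delta>0$, and let $\alpha(n)>0$ be arbitrary. Unless
$\mathrm P=\mathrm{NP}$, no polynomial time algorithm achieves
\eqref{eq:weak} with $\rho=n^{1-\delta}$ for all given non-negative
submodular functions. Under the same assumption,
$\min\{f(X)/g(X):g(X)>0\}$ cannot be approximated within
$n^{1-\delta}$.
\end{corollary}
\begin{proof}
For a satisfiable formula the right side of \eqref{eq:weak} is negative,
so the returned set has $v(X)<0$. For an unsatisfiable formula no such
set exists. The least ratio is below $n^{\delta-1}$ in the first case
and equals $1$ in the second.
\end{proof}

Theorem~5.1 of \cite{IB} also follows. Suppose an algorithm has a
polynomial time computable factor $\alpha\ge1$ on positive differences.
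Run it, with a time limit, on $(f+m+\frac1{2\alpha})-g$ for
$m=1,\dots,n$. If $\varphi$ is satisfiable, the run with $m=-\min_Xv(X)$
has optimum $\frac1{2\alpha}$. By integrality it returns a minimizer of
$v$, and this decides $\varphi$.

\subsection{Monotone functions}

Adding a modular function to $f$ and $g$ makes them monotone, but it
destroys the ratio above. For the monotone case we use the matroid
construction of Balcan and Harvey \cite{BH}. We apply it to graphs of
polynomials, so that the rank can be computed even when exponentially
many sets are planted.

\begin{theorem}\label{th:mono}
For every $\delta>0$, Theorem~\ref{thm:main} holds with $n^{1/4-\delta}$
in place of $n^{1-\delta}$, with $f$ the rank function of a matroid and
$g$ the rank function of a uniform matroid. Moreover $g(Y)=g(V)$.
\end{theorem}
\begin{proof}
Let $\varphi$ have $k\ge3$ variables. Choose a prime $q=k^{O(1)}$ with
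$q\ge16k^2$ and $q^{2\delta}>4k$. Put $V=\Fq^2$,
$\tau=\lceil\sqrt q\rceil$ and $r=2k\tau\le4k\sqrt q$. For an assignment
$x$, let $C_x$ be the graph of $z\mapsto\sum_ix_iz^{i-1}$. Each graph
has $q$ points, and two graphs share fewer than $k$. For a set $J$ of
satisfying assignments, write $C_J=\bigcup_{x\in J}C_x$ and
\[
\Phi(X,J)=|X\cup C_J|-(q-r)|J|.
\]
Define
\[
f(X)=\min\Bigl\{q,\ \min_{|J|<\tau}\Phi(X,J)\Bigr\},\qquad
g(X)=\min\{q,|X|\}.
\]
The function $\Phi$ is submodular jointly in $(X,J)$. For $|J|\le2\tau$
we have
\begin{equation}\label{eq:large}
\Phi(X,J)\ge r|J|-k|J|^2/2\ge k\tau|J|.
\end{equation}
Thus $f$ is normalized and monotone, with increments in $\{0,1\}$, and
$f\le g$.

Consider two sets $X,X'$. If either has value $q$, the submodular
inequality follows from monotonicity. Otherwise let $J,J'$ attain their
values. Then
\[
f(X)+f(X')\ge\Phi(X\cup X',J\cup J')+\Phi(X\cap X',J\cap J').
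\]
The second term on the right is at least $f(X\cap X')$. The first is at
least $f(X\cup X')$: this holds by definition if $|J\cup J'|<\tau$, and
otherwise \eqref{eq:large} makes the term at least $q$. So $f$ is a
matroid rank function.

If $\varphi$ is unsatisfiable, then $f=g$. If $x$ satisfies $\varphi$,
then $g(C_x)=q$ and $f(C_x)\le r$, where
$q/r\ge n^{1/4}/(4k)>n^{1/4-\delta}$.

By the matroid greedy algorithm, it suffices to evaluate $f$ when
$|X|\le q$. Let $J$ be an inclusion-minimal minimizer of $\Phi(X,\cdot)$
subject to $|J|<\tau$. For $x\in J$, minimality shows that more than $r$
points of $C_x$ lie in $X\cup C_{J\setminus\{x\}}$. Hence
\[
|C_x\cap X|>r-k\tau=k\tau>\sqrt{2k|X|}.
\]
Given $N$ points of $\Fq^2$, all polynomials of degree at most $k$
through more than $\sqrt{2kN}$ of them can be listed deterministically in
time polynomial in $N$ and $q$ \cite{Sud,GS}. We can therefore find the
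set $M$ of satisfying assignments with $|C_x\cap X|>k\tau$, and
$J\subseteq M$. Also $|M|<\tau$, since $\tau$ such graphs would cover
more than $k\tau^2/2>q$ points of $X$. So $f(X)$ is the minimum of the
submodular function $\Phi(X,\cdot)$ over all subsets of $M$, which is
computable in polynomial time \cite{Sch}.
\end{proof}

In particular, minimizing a given matroid rank function over sets of a
prescribed size is NP-hard to approximate within $n^{1/4-\delta}$.

\subsection{Polynomial time bounds}

We first show that the exponent in Theorem~\ref{thm:main} cannot be
raised for the class of functions that it uses. The argument separates
pairs of elements, an idea also used in \cite{DDSSS} to approximate
submodular functions by directed cuts.

\begin{theorem}\label{thm:upper}
Let $f,g$ be submodular, with $g$ taking values in $\{0,\dots,n\}$. Then
$O(n^2)$ submodular minimizations achieve \eqref{eq:weak} with
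$\alpha=1$ and $\rho=n$.
\end{theorem}
\begin{proof}
Call a pair $(i,j)$ of distinct elements \emph{good} if $g(S)\ge1$
whenever $i\in S$ and $j\notin S$. One minimization tests this. For a
good pair, the modular function
$h_{ij}(S)=\mathbf1[i\in S]-\mathbf1[j\in S]$ is at most $g$. Minimize
$f-h$ for $h=0$ and for each such $h_{ij}$. Return the set $X$ with
least $v$ among these minimizers, $\emptyset$ and $V$. Then
$v(X)\le f(Y)-h(Y)$ for every $Y$ and every $h$ used.

The inequality $v(X)\le f(Y)-g(Y)/n$ is immediate if
$Y\in\{\emptyset,V\}$ or $g(Y)=0$. In the remaining case, some good pair
has $i\in Y$ and $j\notin Y$. If not, choose for each such pair a zero
$S_{ij}$ of $g$ that contains $i$ and avoids $j$. The zeros of a
non-negative submodular function are closed under union and
intersection, so $Y=\bigcup_{i\in Y}\bigcap_{j\notin Y}S_{ij}$ would be
a zero. For the good pair, $h_{ij}(Y)=1\ge g(Y)/n$.
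\end{proof}

Next we turn to additive error. For normalized $f$ and $g$, let
\[
g'(X)=g(X)-\sum_{j\in X}\bigl[g(V)-g(V\setminus\{j\})\bigr].
\]
Then $v+g'$ is submodular and $0\le g'\le g'(V)$. The lower bound
$\min_X[v(X)+g'(X)]-g'(V)$ of \cite[Section~5.2]{IB} is therefore within
$g'(V)$ of the optimum. Its leading constant cannot be improved.

\begin{corollary}
Let $0<\delta<1/4$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time
computable lower bound on $\min_Xv(X)$ is always within
$(1-n^{-1/4+\delta})g'(V)$ of it, even for two given matroid rank
functions.
\end{corollary}
\begin{proof}
In Theorem~\ref{th:mono} we have $g'=g$. The minimum of $v$ is zero for
an unsatisfiable formula, and it is less than
$-(1-n^{-1/4+\delta})g'(V)$ for a satisfiable one. Such a bound would
distinguish the two cases.
\end{proof}

\section{Discussion}

The hardness of minimizing a difference of given submodular functions
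persists when the competing set keeps only an $n^{-1+\delta}$ fraction of
its benefit. For $g$ with values in $\{0,\dots,n\}$,
Theorems~\ref{thm:main} and~\ref{thm:upper} determine the optimal
exponent, assuming only $\mathrm P\ne\mathrm{NP}$.

We leave two questions. For given monotone functions, the exponent lies
between our $1/4$ and the $1/2$ achieved in \cite{PHWV}. In addition,
our functions, like those in the reduction of \cite{IB}, are specified
by evaluation procedures. Our arguments do not give polynomial hardness
factors for functions specified by graphs, set systems or matrices.

\begin{thebibliography}{99}
\bibitem{BIWB} W.~Bai, R.~Iyer, K.~Wei and J.~Bilmes. Algorithms for
optimizing the ratio of submodular functions. \emph{ICML}, 2016.
\bibitem{BH} M.-F.~Balcan and N.~Harvey. Learning submodular functions.
\emph{STOC}, 2011.
\bibitem{Ber} E.~Berlekamp. Factoring polynomials over large finite
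fields. \emph{Math.\ Comp.} 24, 1970.
\bibitem{DDSSS} N.~Devanur, S.~Dughmi, R.~Schwartz, A.~Sharma and
M.~Singh. On the approximation of submodular functions.
arXiv:1304.4948, 2013.
\bibitem{DV} S.~Dobzinski and J.~Vondr\'ak. From query complexity to
computational complexity. \emph{STOC}, 2012.
\bibitem{EOH} M.~El~Halabi, G.~Orfanides and T.~Hoheisel. Difference of
submodular minimization via DC programming. \emph{ICML}, 2023.
\bibitem{Fra} P.~Frankl. An extremal problem for two families of sets.
\emph{European J.\ Combin.} 3, 1982.
\bibitem{GHIM} M.~Goemans, N.~Harvey, S.~Iwata and V.~Mirrokni.
Approximating submodular functions everywhere. \emph{SODA}, 2009.
\bibitem{GS} V.~Guruswami and M.~Sudan. Improved decoding of
Reed--Solomon and algebraic-geometry codes. \emph{IEEE Trans.\ Inform.\
Theory} 45, 1999.
\bibitem{Hei} J.~Heintz. Definability and fast quantifier elimination in
algebraically closed fields. \emph{Theoret.\ Comput.\ Sci.} 24, 1983.
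\bibitem{IB} R.~Iyer and J.~Bilmes. Algorithms for approximate
minimization of the difference between submodular functions, with
applications. \emph{UAI}, 2012. Extended version: arXiv:1207.0560.
\bibitem{Kal} G.~Kalai. Intersection patterns of convex sets.
\emph{Israel J.\ Math.} 48, 1984.
\bibitem{KRS} J.~Koll\'ar, L.~R\'onyai and T.~Szab\'o. Norm-graphs and
bipartite Tur\'an numbers. \emph{Combinatorica} 16, 1996.
\bibitem{Man} P.~Manurangsi. Almost-polynomial ratio ETH-hardness of
approximating densest $k$-subgraph. \emph{STOC}, 2017.
\bibitem{NB} M.~Narasimhan and J.~Bilmes. A submodular-supermodular
procedure with applications to discriminative structure learning.
\emph{UAI}, 2005.
\bibitem{PHWV} P.~Perrault, J.~Healey, Z.~Wen and M.~Valko. On the
approximation relationship between optimizing ratio of submodular (RS)
and difference of submodular (DS) functions. arXiv:2101.01631, 2021.
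\bibitem{Sch} A.~Schrijver. A combinatorial algorithm minimizing
submodular functions in strongly polynomial time. \emph{J.\ Combin.\
Theory Ser.\ B} 80, 2000.
\bibitem{Sho} V.~Shoup. New algorithms for finding irreducible
polynomials over finite fields. \emph{Math.\ Comp.} 54, 1990.
\bibitem{Sud} M.~Sudan. Decoding of Reed Solomon codes beyond the
error-correction bound. \emph{J.\ Complexity} 13, 1997.
\bibitem{SF} Z.~Svitkina and L.~Fleischer. Submodular approximation:
sampling-based algorithms and lower bounds. \emph{SIAM J.\ Comput.} 40,
2011.
\end{thebibliography}
\end{document}
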